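\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{The optimal non-negative kernel for circular density derivative estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The non-negative kernel that minimizes the asymptotic mean integrated squared error for the $r$-th derivative of a circular density is characterized for every $r$. The usual candidates are the polynomial kernels $(1-x^2)_+^{r+1}$. They are shown to be optimal exactly when $r\le2$, or $r\le3$ if the kernel must be unimodal. Beyond these orders, the optimal kernel is a compactly supported spline with infinitely many knots. The knots approach the ends of the support geometrically, with an explicit algebraic limiting ratio. The sharp asymptotic form of the optimal constant as $r\to\infty$ is also obtained. It shows that the efficiencies of the polynomial and von Mises kernels decay faster than exponentially, while that of Bohman's kernel tends to $\pi^2e^{4\gamma-4}/5$. The results also identify the extremal densities in the maximal smoothing principle.
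\end{abstract}

\section{Introduction}

The derivatives of a circular density locate its modes and describe its shape. Derivatives of higher order also enter every stage of the plug-in rules of \citet{SJ}. Their kernel estimation was studied by \citet{Kl} and \citet{DM}. More recently, \citet{AA} developed circular plug-in selectors for a derivative of any order $r$ and a general kernel, and asked which kernel is best.

When the circular kernel is obtained by rescaling and wrapping a linear density $k$ with variance $\sigma^2(k)$, the minimal asymptotic mean integrated squared error (AMISE) depends on $k$ only through
\begin{equation}\label{Q}
Q_r(k)=\sigma^{2r+1}(k)\int_{-\infty}^{\infty}\big(k^{(r)}(x)\big)^2dx .
\end{equation}
The same quantity governs the linear case. For $r=0$, it is minimized by the kernel of \citet{Ep}. For general $r$, the standard candidates are the polynomial kernels
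\[
p_r(x)\propto(1-x^2)_+^{r+1}.
\]
\citet{Mu} derived them from a variational problem for smooth kernels on a fixed interval; see also \citet{GM}, where the number of sign changes is restricted. On this basis, \citet[Section~5.3]{AA} concludes that their wrapped versions are the optimal circular kernels. The maximal smoothing principle of \citet{Te} involves the same functional and the same family.

In this paper, \eqref{Q} is minimized over all symmetric densities, and over the unimodal ones, for every $r$. The polynomial kernels solve the first problem only for $r\le2$, and the second only for $r\le3$. For $r\ge3$, the solution of the first problem consists of infinitely many polynomial arches in a bounded interval. We find the exact rate at which these arches shrink. We also prove that the minimum of \eqref{Q} is asymptotic to $\frac18e^{4\gamma-4}\pi^{2r+6}r^{-7}$, where $\gamma$ is Euler's constant, whereas $Q_r(p_r)=r^{r(1+o(1))}$.

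Accumulating knots are known as \emph{chattering} in optimal control \citep{ZB}. They also occur for a signed minimax kernel in \citet{Zh}. The closest earlier result that we know is due to \citet{Ro}, who found geometrically spaced contact points in an autonomous problem with a third-order state constraint. That problem is the local model for our case $r=3$. In order three, scaling determines the state at a contact point. In higher orders it does not, and convergence to a self-similar solution has to be proved. We do so by adapting the sign count of \citet{MS} and the shifting argument used for monosplines \citep[see][]{Zy}.

Section~\ref{s2} introduces the estimator. Section~\ref{s3} reduces the choice among arbitrary sequences of circular kernels to the minimization of \eqref{Q}. The main results are stated in Section~\ref{s4}, and Section~\ref{s5} discusses their scope. Appendices~\ref{a1}--\ref{a4} contain the proofs.

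\section{Circular kernel density derivative estimation}\label{s2}

Let $\Theta_1,\dots,\Theta_n\in[-\pi,\pi)$ be a random sample from a density $f$. Write $H^r$ for the Sobolev space of order $r$, on the circle or on the line. A \emph{kernel} is a density in $H^r$ that is symmetric about zero. We consider two classes, indexed by $\eps\in\{0,1\}$. Class $0$ contains all kernels. Class $1$ contains those that are non-increasing in the distance from zero, which is the unimodality assumption of \citet{AA}. Linear kernels are also required to have finite variance.

For a circular kernel $K$, the estimator of $f^{(r)}$ is
\[
\hat f^{(r)}_K(\theta)=\frac1n\sum_{i=1}^nK^{(r)}(\theta-\Theta_i).
\]
With $\alpha_j=\int\cos(j\theta)K(\theta)\,d\theta$ and $c_j=\mathbb E\,e^{\ii j\Theta_1}$, Parseval's identity gives its mean integrated squared error,
\begin{equation}\label{mise}
\MISE_n(K)=\frac1{2\pi}\sum_{j\in\Z}j^{2r}\Big\{(1-\alpha_j)^2|c_j|^2+n^{-1}\alpha_j^2\big(1-|c_j|^2\big)\Big\}.
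\end{equation}

\section{Asymptotic results}\label{s3}

We allow the whole shape of the kernel to change with $n$. The assumptions concern only $f$.
\begin{enumerate}
\item[(A1)] The density $f$ belongs to $H^{r+2}$. We write $\Psi=\int_{-\pi}^{\pi}(f^{(r+2)})^2$.
\item[(A2)] No non-trivial rotation leaves $f$ invariant.
\end{enumerate}
Assumption (A2) says that $\{j:c_j\ne0\}$ generates $\Z$. Without it, a kernel could reduce the variance by exploiting the symmetry of $f$.

\begin{theorem}\label{t1}
Let $r\ge0$ and $\eps\in\{0,1\}$. There is a unique linear kernel $k_{r,\eps}$ of class $\eps$ and variance one that minimizes \eqref{Q}. Put $Q_{r,\eps}=Q_r(k_{r,\eps})$. Under (A1) and (A2),
\begin{equation}\label{limit}
\lim_{n\to\infty}n^{4/(2r+5)}\inf_K\MISE_n(K)=\frac{2r+5}{8r+4}\left(\frac{(2r+1)Q_{r,\eps}}{\Psi}\right)^{4/(2r+5)}\Psi ,
\end{equation}
where $K$ ranges over all circular kernels of class $\eps$. The limit is attained by wrapping $k_{r,\eps}$, rescaled to have variance
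\begin{equation}\label{hn}
h_n=\left(\frac{(2r+1)Q_{r,\eps}}{n\Psi}\right)^{2/(2r+5)} .
\end{equation}
Every sequence of kernels of class $\eps$ that attains it converges in distribution to $k_{r,\eps}$ after dilation by $h_n^{-1/2}$.
\end{theorem}

Thus, the \emph{efficiency} $Q_{r,\eps}/Q_r(k)$ is the limiting ratio of the sample sizes with which $k_{r,\eps}$ and $k$ reach the same error.

\section{The kernel choice}\label{s4}

\subsection{Polynomial kernels and the optimal kernel}

Both classes can be treated together by setting
\[
m=r-\eps,\qquad y=k_{r,0}\ \text{ if }\eps=0,\qquad y=-k_{r,1}'\ \text{ if }\eps=1 .
\]
In either case, the constraint is that $y\ge0$ on $(0,\infty)$.

\begin{theorem}\label{t2}
The kernel $k_{r,\eps}$ is a rescaling of $p_r$ if and only if $m\le2$. If $m\ge3$, then:
\begin{enumerate}
\item[(i)] the support of $k_{r,\eps}$ is a bounded interval $[-L,L]$;
\item[(ii)] the zeros of $y$ in $(0,L)$ form an infinite sequence $x_1<x_2<\cdots$ that converges to $L$;
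\item[(iii)] $k_{r,\eps}$ is a polynomial of degree $2r+2$ on $(0,x_1)$ and on each $(x_j,x_{j+1})$, and $y$ is of class $C^{2m-2}$ on $(0,\infty)$.
\end{enumerate}
\end{theorem}

From the third derivative on, the optimal kernel therefore has infinitely many modes. From the fourth derivative on, the optimal unimodal kernel has infinitely many stationary inflection points. Under the unimodality assumption of \citet{AA}, the conclusion drawn there holds for $r\le3$ and fails for every $r\ge4$.

\begin{remark}
Centring and symmetrizing a density cannot increase \eqref{Q}. Hence every linear density $g$ with variance $\sigma^2$ satisfies the sharp inequality $\int(g^{(s)})^2\ge Q_{s,0}\,\sigma^{-2s-1}$. This is the type of bound on which maximal smoothing \citep{Te} rests. The beta density $p_s$ is extremal for $s=1,2$, the cases used for histograms and density estimates. It is not extremal for any $s\ge3$, which includes the functionals that determine the pilot bandwidths of plug-in rules.
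\end{remark}

\subsection{The spacing of the knots}

\begin{theorem}\label{t3}
For $m\ge3$, the equation
\begin{equation}\label{rho}
\sum_{j=1}^{\infty}\rho^{j}(1-\rho^{j})^{2m-2}(2m\rho^{j}-1)=0
\end{equation}
has a largest root $\rho_m$ in $(0,1)$, and the knots in Theorem~\ref{t2} satisfy
\[
\lim_{j\to\infty}\frac{L-x_{j+1}}{L-x_j}=\rho_m .
\]
The ratio of the maxima of $y$ on $[x_{j+1},x_{j+2}]$ and $[x_j,x_{j+1}]$ tends to $\rho_m^{2m}$.
\end{theorem}

Expanding the summand shows that the left-hand side of \eqref{rho} is a rational function with integer coefficients, so $\rho_m$ is algebraic. Numerically, $\rho_3\approx0.32$ and $\rho_4\approx0.55$.

\subsection{Derivatives of high order}

\citet{Bo} considered the densities whose characteristic function vanishes outside $[-\pi,\pi]$. They have second moment at least one, with equality only for
\[
k_B(x)=\frac4{\pi^2}\,\frac{\cos^2(\pi x/2)}{(1-x^2)^2}
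\]
\citep[see also][]{EGR}. This density is the scaling limit of the Fej\'er--Korovkin kernels on the circle.

\begin{theorem}\label{t4}
As $r\to\infty$, the kernel $k_{r,0}$ converges uniformly to $k_B$, and
\begin{equation}\label{asym}
Q_{r,0}\sim\frac{e^{4\gamma-4}}{8}\,\frac{\pi^{2r+6}}{r^{7}} .
\end{equation}
\end{theorem}

The characteristic function of $k_B$ is $(1-\xi/\pi)\cos\xi+\pi^{-1}\sin\xi$ on $[0,\pi]$. It behaves like $(\pi-\xi)^3/(3\pi)$ at $\pi$, so Parseval's identity gives $Q_r(k_B)\sim\frac58\pi^{2r+4}r^{-7}$. For the polynomial kernel and the normal kernel $k_N$, direct integration gives
\[
Q_r(p_r)=\frac{\{(2r+3)!!\}^2}{(2r+1)(2r+3)(2r+5)^{r+3/2}},\qquad
Q_r(k_N)=\frac{(2r)!}{2^{2r+1}\,r!\,\sqrt\pi}.
\]
The second constant is also that of the von Mises kernel \citep[Section~5.1]{AA}. Stirling's formula now yields the following comparison.

\begin{corollary}
In class $0$, as $r\to\infty$, the efficiency of $k_B$ tends to $\pi^2e^{4\gamma-4}/5\approx0.364$. The polynomial, von Mises and wrapped normal kernels have efficiency $r^{-r(1+o(1))}$. The ratio of the minimal AMISE of $p_r$ to the optimal AMISE is asymptotic to $4r^2/(e\pi)^4$.
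\end{corollary}

The superexponential loss persists in class $1$. Indeed, the unimodal density proportional to $\int_{|x|}^\infty s^{-5}\sin^6s\,ds$ has finite variance and a compactly supported characteristic function, so $Q_{r,1}$ grows at most exponentially.

\section{Concluding remarks}\label{s5}

The sequence of optimal kernels that starts with the Epanechnikov, the biweight and the triweight does not continue within the polynomial family. Theorems~\ref{t2}--\ref{t4} describe what replaces it. Since they concern only \eqref{Q}, they apply equally to linear data.

We do not have a closed form for $Q_{r,\eps}$ at a fixed order with $m\ge3$. Nor do we claim that the gain is of practical size at the first such orders, where the outer arches are very low. The efficiency loss of the classical kernels is, however, unbounded in $r$, whereas the single kernel $k_B$ stays within a constant factor of the optimal sample size for all $r$.

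\appendix

\section{Existence and the asymptotic risk}\label{a1}

This appendix proves Theorem~\ref{t1}. Throughout the proofs, $c$ and $C$ denote positive constants and $\|\cdot\|$ is the $L^2$ norm.

The kernels of class $\eps$ with variance at most one form a convex and tight set. If $\|k^{(r)}\|$ stays bounded along a sequence that converges in distribution, the limit has an $r$-th derivative in $L^2$, with norm at most the lower limit. It is again in the set. Hence $\|k^{(r)}\|^2$ has a minimizer, which is unique by strict convexity. Its variance is one, since dilation decreases the norm. As \eqref{Q} is scale invariant, this minimizer is $k_{r,\eps}$. Appendix~\ref{a2} shows, using only this paragraph, that its support is compact.

For the wrapped version of $k_{r,\eps}$ with variance $h_n$, we have $0\le1-\alpha_j\le h_nj^2/2$, with asymptotic equality on the right for each $j$. For large $n$, also $\|K^{(r)}\|^2=Q_{r,\eps}h_n^{-r-1/2}$. Dominated convergence in \eqref{mise} shows that this sequence attains the right-hand side of \eqref{limit}.

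For the lower bound, put $s=n^{-1/(2r+5)}$ and take kernels $K_n$ along which $s^{-4}\MISE_n(K_n)$ has a finite limit. Let $k_n(x)=sK_n(sx)$ for $|x|<\pi/s$. By \eqref{mise},
\begin{equation}\label{low}
s^{-4}\MISE_n(K_n)\ge\frac1{2\pi}\sum_jj^{2r}|c_j|^2\Big(\frac{1-\alpha_j}{s^2}\Big)^2+\int_{-\pi/s}^{\pi/s}(k_n^{(r)})^2-s^{2r+1}\|f^{(r)}\|^2 .
\end{equation}
Thus $1-\alpha_j=O(s^2)$ whenever $c_j\ne0$. The quantity $\{2(1-\alpha_j)\}^{1/2}$ is the norm of $1-e^{\ii j\theta}$ in $L^2(K_n)$, so it is even and subadditive in $j$. By (A2), $1-\alpha_1=O(s^2)$, and the variances of the $k_n$ are bounded.

A subsequence therefore converges in distribution to a linear kernel $k$ of class $\eps$. Since $s^{-2}\{1-\cos(jsx)\}$ is non-negative and tends locally uniformly to $j^2x^2/2$, we have $\liminf s^{-2}(1-\alpha_j)\ge j^2\sigma^2(k)/2$. By Fatou's lemma, the limit of the left-hand side of \eqref{low} is at least
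\[
\tfrac14\sigma^4(k)\Psi+Q_r(k)\,\sigma^{-2r-1}(k).
\]
The minimum of this expression over $k$ is the right-hand side of \eqref{limit}. It is attained only by $k_{r,\eps}$ rescaled to variance $h_n/s^2$. This also proves the last assertion. \qed

\section{The structure of the optimal kernel}\label{a2}

This appendix proves Theorem~\ref{t2}. The case $r=0$, $\eps=1$ follows from the case $r=\eps=0$, so we assume $m\ge0$. We say that a function has parity $\eps$ if it is even for $\eps=0$ and odd for $\eps=1$. Fixing the mass and variance of a kernel amounts to fixing $\int x^\eps y$ and $\int x^{2+\eps}y$.

\subsection{The case $m\le2$}

This is the classical argument. The kernel $p_r$ corresponds to $y_0\propto x^\eps(1-x^2)_+^{m+1}$. On $(-1,1)$, the function $(-1)^my_0^{(2m)}$ is a polynomial $q$ in the span of $x^\eps$ and $x^{2+\eps}$, with negative leading coefficient. By Rolle's theorem its roots lie in $[-1,1]$, so $q\le0$ on $[1,\infty)$. At $x=1$, the distribution $(-1)^my_0^{(2m)}$ has no singular part if $m\le1$, and has a positive atom if $m=2$.

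Hence $\mu_0=(-1)^my_0^{(2m)}-q$ is a signed measure of parity $\eps$, carried by $|x|\ge1$ and non-negative on $[1,\infty)$. Any competitor $\tilde y$ with the same mass and variance satisfies
\[
\int y_0^{(m)}(\tilde y-y_0)^{(m)}=\int\tilde y\,d\mu_0\ge0 .
\]
So $p_r$ is optimal. From now on, $m\ge3$.

\subsection{The Euler equation and the support}

A non-zero multiple $k$ of a kernel, with mass $M_0$ and second moment $M_2$, has $Q_r(k/M_0)=\|k^{(r)}\|^2M_2^{r+1/2}M_0^{-r-5/2}$. Differentiate this along segments starting at $k_{r,\eps}$, and integrate by parts if $\eps=1$. The result is the first-order condition for the convex functional
\[
J(y)=\int_0^\infty\Big\{\tfrac12(y^{(m)})^2-py\Big\},\qquad
p(x)=\frac{Q_{r,\eps}}4\,x^\eps\Big(2r+5-\frac{2r+1}{2\eps+1}x^2\Big).
\]
So $y$ minimizes $J$ among the functions in $H^m(\R)$ of parity $\eps$ that are non-negative on $(0,\infty)$ and have a finite moment of order $2+\eps$. It follows that
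\begin{equation}\label{euler}
(-1)^my^{(2m)}=p+\mu ,
\end{equation}
where $x^\eps\mu$ is a non-negative measure on $\R$ and $\mu=0$ wherever $y\neq0$. In particular, $y\in C^{2m-2}(0,\infty)$.

Let $x_*$ be the positive root of $p$. On $(0,x_*)$, the function $(-1)^my^{(2m-2)}$ is strictly convex. By Rolle's theorem, $y$ has finitely many zeros there.

Compactness of the support follows from an energy estimate of the kind used by \citet{Be}. Fix $a>x_*$, so that $-p\ge c$ on $[a,\infty)$, and put $E(x)=\int_x^\infty\{(y^{(m)})^2+y\}$. For $x\ge a$ with $E(x)>0$, let $d=E(x)^{1/(2m+1)}$. Let $\chi$ be a smooth even cut-off, of fixed shape, that decreases from $1$ to $0$ on $[x,x+d]$. The inequality $J(y)\le J(\chi y)$ and Sobolev interpolation on this interval give
\[
cE(x+d)\le\int_x^{x+d}\big((\chi y)^{(m)}\big)^2\le C\int_x^{x+d}(y^{(m)})^2+\frac{C}{d^{2m+1}}\Big(\int_x^{x+d}y\Big)^2\le C\{E(x)-E(x+d)\}.
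\]
Each step from $x$ to $x+d$ thus reduces $E$ by a fixed factor. The step lengths are bounded by a geometric sequence. So the support has a finite right endpoint $L\ge x_*$, and
\begin{equation}\label{nondeg}
E(x)\ge c\,(L-x)^{2m+1}\qquad(a\le x\le L).
\end{equation}

Suppose that zeros of $y$ accumulate at some $x'\in[x_*,L)$. Then the derivatives of order at most $2m-2$ vanish at $x'$. Setting $y=0$ for $|x|>x'$ gives a competitor with smaller $J$, which is impossible. The zeros in $(0,L)$ can therefore accumulate only at $L$. Together with \eqref{euler}, this proves (i) and (iii).

We also need the following fact:
\begin{equation}\label{origin}
\text{at least $m$ of the numbers }y(0+),\,y'(0+),\dots,y^{(2m-1)}(0+)\text{ vanish.}
\end{equation}
Near zero, $y$ is a polynomial on each side. As $x^\eps\mu$ is a measure, $\mu$ involves no derivative of the Dirac mass of order above $\eps$. So $y$ is $C^{2m-2-\eps}$ there, and parity makes $m-1$ derivatives vanish. If $y^{(\eps)}(0)=0$, we have one more. Otherwise $y/x^\eps>0$ near zero, variations of both signs are allowed, and $\mu=0$ there. Parity then also gives $y^{(2m-1-\eps)}(0)=0$.

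\subsection{Counting sign changes}

Let $w$ be piecewise polynomial, with isolated knots at which derivatives are taken from the right. Let $V(w;t)$ be the number of sign changes in
\[
w(t),\ w'(t),\ \dots,\ w^{(2m-1)}(t),
\]
zeros being discarded. If all pieces have degree at least $2m$, let $W(w;t)$ be the same count after appending the sign of $w^{(2m)}$ immediately to the right of $t$. The number of sign changes is a lower semicontinuous function of the entries. We call $t$ \emph{regular} if it is not a knot and no entry vanishes. At a regular point, the count is stable under small perturbations.

We use the Budan--Fourier argument. A non-zero polynomial that vanishes at $t$ has the sign opposite to its derivative just to the left of $t$, and the same sign just to the right. This gives the following rule for $W$. It also holds for $V$ if the pieces are non-zero and have degree below $2m$.

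\begin{quote}
(F) The count is right-continuous. If the first $i\ge0$ entries tend to zero from the left at $t$, it loses at least $i$ there, apart from gains caused by entries that jump. A jump of $w^{(2m-1)}$ gains at most $1$ for $V$ and at most $2$ for $W$. A change of the appended sign gains at most $1$.
\end{quote}

Put $Y(t)=y(L-t)$. Each knot of $Y$ in $(0,L)$ is a zero of order at least two. By (F), $W(Y;\cdot)$ is non-increasing on $(0,L)$, except for a possible gain of $1$ at $L-x_*$. By \eqref{origin}, it is at least $m$ just to the left of $L$. Hence
\begin{equation}\label{lag}
W(Y;t)\ge m-1\qquad(0<t<L).
\end{equation}

Suppose that $Y$ had finitely many zeros in $(0,L)$. For small $t>0$, it would be a positive polynomial with a zero of order at least $2m-1$ at the origin. All its derivatives up to that order would be positive, so $W(Y;t)\le1$. This contradicts \eqref{lag} and proves (ii). It also shows that $L>x_*$ and that $p_r$ is not optimal. \qed

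\section{The limiting ratio of the knots}\label{a3}

This appendix proves Theorem~\ref{t3}. We magnify $Y$ at the origin, show that every limit is self-similar, and identify its ratio. Put $t_j=L-x_j$, and divide $Y$ by $-p(L)>0$. Then $(-1)^mY^{(2m)}\to-1$ as $t\downarrow0$ between the knots. For $\lambda>0$, write $w_\lambda(t)=\lambda^{-2m}w(\lambda t)$.

\subsection{The limits}

Being monotone and bounded near zero, $W(Y;t)$ equals a constant $\ell$ for small $t$. By \eqref{lag}, $\ell\ge m-1$. The first and last signs show that $\ell\equiv m-1\pmod2$. At a knot, (F) allows $W$ to remain constant only if the zero is exactly double and the jump gains $2$. Thus, for large $j$,
\begin{equation}\label{tight}
Y''(t_j)>0,\qquad(-1)^mY^{(2m-1)}(t_j-)\le0<(-1)^mY^{(2m-1)}(t_j+).
\end{equation}
So $Y^{(2m-1)}$ reaches zero on each piece, and $|Y^{(2m-1)}|\le Ct_j$ on $(0,t_j)$.

The ratios $t_{j+1}/t_j$ are bounded away from zero. Otherwise, a subsequence of $Y_{t_j}$ would converge in $C^{2m-2}[0,1]$ to a polynomial of degree $2m$ with a zero of order $2m-1$ at $0$ and a double zero at $1$. Consequently,
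\begin{equation}\label{growth}
|Y^{(i)}(t)|\le Ct^{2m-i}\qquad(0\le i\le2m-1,\ t>0\text{ small}).
\end{equation}
Let $\mathcal S$ be the set of limit points of $Y_\lambda$ in $C^{2m-2}_{\rm loc}(\R)$ as $\lambda\to0$. It is non-empty, compact and invariant under $z\mapsto z_\lambda$.

Call $z\in C^{2m-2}(\R)$ a \emph{profile} if $z\ge0$, $z$ vanishes on a left half-line, and $\mu_z=(-1)^mz^{(2m)}+1$ is a non-negative measure carried by the zeros of $z$. The zero function, the members of $\mathcal S$ and their translates are profiles. They have the following uniqueness property.

\begin{quote}
(U) If the difference $w=z-\tilde z$ of two profiles has a zero of order at least $m$ at $a$, then $w=0$ on $(-\infty,a]$.
\end{quote}
Indeed, integration by parts gives $\int_{-\infty}^a(w^{(m)})^2=\int_{(-\infty,a)}w\,d(\mu_z-\mu_{\tilde z})\le0$.

Let $z\in\mathcal S$. It satisfies \eqref{growth} for all $t>0$. It vanishes on $(-\infty,0]$ and, by \eqref{nondeg}, on no larger half-line. We call $0$ its \emph{tip}. By (U), its positive zeros are isolated. They accumulate at $0$ and at $\infty$, because $t_{j+1}/t_j$ is bounded below.

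Away from these zeros, all derivatives of the approximating functions converge. Hence $W(z;t)=\ell$ at regular points, and so for all $t>0$. Therefore \eqref{tight} holds at every positive zero of $z$. Each such zero is approached by exactly one zero of the approximating functions: at least one because it carries an atom, and at most one because $z''>0$ there. The same holds for convergent sequences within $\mathcal S$.

\subsection{Comparing two profiles}

Let $w=z-\tilde z$ be a difference of translates of members of $\mathcal S$. To the right of both tips, its pieces have degree below $2m$. Let $N(w;t)$ be the least integer that is at least $V(w;t)$ and has the parity of $m-1$. If $w(t)\ne0$, this is the number of sign changes obtained by appending $(-1)^{m-1}w(t)$ to the sequence that defines $V$.

\begin{lemma}\label{comp}
Let $a$ lie to the right of both tips, and suppose that $w\not\equiv0$ on $(-\infty,a]$. Then the following hold on $[a,\infty)$.
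\begin{enumerate}
\item[(a)] $V(w;\cdot)$ can increase only at a zero of exactly one of $z,\tilde z$. It decreases by at least $1$ at a zero of $w$, and by at least $2$ at a zero of order three or more.
\item[(b)] $N(w;\cdot)$ is non-increasing.
\item[(c)] $N(w;\cdot)\le\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (U), all zeros of $w$ in $[a,\infty)$ have order below $m$. A zero of $w$ at a knot is a common zero of $z$ and $\tilde z$, so its order is at least two. Now (a) follows from (F). At a zero of exactly one profile, the jump of $w^{(2m-1)}$ has the sign of $(-1)^{m-1}w$, which is the appended entry. Such a jump creates no sign change, and (b) follows.

For (c), suppose first that the tip $\delta$ of $\tilde z$ is a regular point of $z$ to the right of the tip of $z$. By \eqref{growth}, $N(w;t)=W(z;t)=\ell$ for $t$ slightly above $\delta$, and (b) applies. After exchanging the profiles if necessary, any pair can be brought to this case by an arbitrarily small translation. Lower semicontinuity gives (c) away from the knots, and right-continuity gives it at the knots.
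\end{proof}

Call $z\in\mathcal S$ \emph{self-similar with ratio $\rho\in(0,1)$} if $z_\rho=z$ and its consecutive positive zeros have ratio $\rho$.

\begin{lemma}\label{minimal}
Every non-empty closed invariant subset of $\mathcal S$ has a self-similar member.
\end{lemma}

\begin{proof}
Pass to a minimal closed invariant subset. By compactness and the convergence of zeros, the ratio of consecutive zeros attains a maximum $\rho<1$ on it. Take a member $z$ with consecutive zeros $\rho$ and $1$, and suppose that $w=z-z_\rho\not\equiv0$.

By minimality, $w_\lambda\to w$ along some sequence $\lambda\to0$, and also along some sequence $\lambda\to\infty$. The first shows that Lemma~\ref{comp} applies for every $a>0$. The second, with lower semicontinuity, gives $N(w;t)\le\lim_{s\to\infty}N(w;s)$. So $N(w;\cdot)$ is constant.

By the choice of $\rho$, the only zero of $z$ or $z_\rho$ in $(\rho,1/\rho)$ is their common zero at $1$. Moreover, $w(\rho)\le0\le w(1/\rho)$. Either the zero of $w$ at $1$ has order at least three, or $w$ has a second zero in $[\rho,1/\rho]$. In both cases, Lemma~\ref{comp}(a) shows that $V$ decreases by at least $2$. Then $N$ decreases, a contradiction.
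\end{proof}

\begin{lemma}\label{phase}
Let $z\in\mathcal S$ be self-similar with ratio $\rho$, and let $v=tz'-2mz$. For all $t>0$, we have $V(v;t)\ge\ell-1$, and $N(z-z_\tau;t)\ge\ell$ whenever $\tau\notin\rho^{\Z}$.
\end{lemma}

\begin{proof}
The numbers $a_i=(2m-i)!\,t^iz^{(i)}(t)$, $0\le i\le2m$, have $\ell$ sign changes. Their differences are $a_{i+1}-a_i=(2m-i-1)!\,t^iv^{(i)}(t)$, and these have at least $\ell-1$ sign changes.

It suffices to take $\tau\in(\rho,1)$. The function $w=z-z_\tau$ satisfies $w_\rho=w$, so $N(w;\cdot)$ is constant by Lemma~\ref{comp}(b). Since $w^{(2m-1)}$ has non-zero jumps, $w$ has a regular point. The constant is therefore locally constant in $\tau$, hence independent of $\tau$. As $\tau\uparrow1$, $w/(1-\tau)\to v$ with all derivatives away from the knots. So the constant is at least $\ell-1$, and at least $\ell$ by parity.
\end{proof}

\begin{lemma}\label{rigid}
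Every $z\in\mathcal S$ is self-similar.
\end{lemma}

\begin{proof}
By Lemma~\ref{minimal}, $z_{\lambda_i}\to z^*$ for some $\lambda_i\to\infty$ and some self-similar $z^*$, with ratio $\rho$. Passing to a subsequence and rescaling $z^*$, we may assume that $\lambda_i\in\rho^{\Z}$. For $\tau>0$ and $\delta\in\R$, put
\[
w=z-z^*_\tau(\cdot-\delta).
\]
Then $w_{\lambda_i}\to z^*-z^*_\tau$. Lemma~\ref{phase} and lower semicontinuity give
\begin{equation}\label{inf}
\lim_{t\to\infty}N(w;t)\ge\ell\qquad\text{if }\tau\notin\rho^{\Z}.
\end{equation}

Fix a positive zero $a$ of $z$. Rescaling multiplies the second derivative at a zero by $\tau^{2-2m}$. We can thus choose $\tau$ and $\delta$ so that $z^*_\tau(\cdot-\delta)$ has a zero at $a$ with second derivative $z''(a)$. Then $w$ has a zero of order at least three at $a$. Suppose that $w\not\equiv0$ on $(-\infty,a]$. By Lemma~\ref{comp}, $N(w;\cdot)\le\ell-2$ on $[a,\infty)$.

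There is a regular point of $w$ beyond $a$. Otherwise $w^{(2m-1)}=0$ on every piece, and $w$ is a single polynomial on $(a,\infty)$. The two profiles then have the same atoms there, so this polynomial has infinitely many zeros. It vanishes identically, contrary to (U).

At this regular point, the bound $N\le\ell-2$ survives a small change of $\tau$ to a value outside $\rho^{\Z}$. By Lemma~\ref{comp}(b), this contradicts \eqref{inf}. Hence $w=0$ on $(-\infty,a]$, and comparing tips gives $\delta=0$. As $a$ can be arbitrarily large, $z$ is self-similar.
\end{proof}

\subsection{Identifying the ratio}

Let $z\in\mathcal S$ have zeros $\rho^j$, $j\in\Z$. Its atoms are proportional to $\rho^j$. Integrating from the tip gives, for $t>0$,
\begin{equation}\label{self}
(-1)^mz(t)=c\sum_{j\in\Z}\rho^j(t-\rho^j)_+^{2m-1}-\frac{t^{2m}}{(2m)!}.
\end{equation}
The function $v=tz'-2mz$ vanishes at $1$, and this is equation \eqref{rho}. It remains to show that $\rho$ is the largest root.

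Let $\rho=e^{-T}$ now vary over $(0,1)$, and define $v$ from \eqref{self} in the same way. Its pieces have degree exactly $2m-1$. Put $t=e^{T\varphi}$ and $D=d/d\varphi$. Up to a positive factor, $v$ equals $v_T=t^{2m}g_T(\varphi)$, where
\[
g_T=(-1)^m\prod_{l=1}^{2m}(D+lT)^{-1}\delta_0'\qquad\text{on }\R/\Z,
\]
and $\delta_0$ is the Dirac mass. Equation \eqref{rho} reads $g_T(0)=0$.

After the first two factors have been applied, we have a combination of two exponentials on $(0,1)$, with at most two sign changes per period. By Rolle's theorem, a further factor $(D+\lambda)^{-1}$ cannot increase the number of zeros per period. All these functions have mean zero. So $g_T$, and each $g_{T,l}=(D+lT)^{-1}g_T$, has exactly two zeros per period, both simple.

A zero of $g_T$ is then the only critical point of $e^{lT\varphi}g_{T,l}$ between two consecutive zeros of $g_{T,l}$. Hence $g_{T,l}\,g_T'<0$ there. Since $\partial_Tg_T=-\sum_ll\,g_{T,l}$, the zero moves with velocity $\sum_ll\,g_{T,l}/g_T'<0$ as $T$ increases.

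As $T\to0$, $g_T$ tends to the derivative $g_0$ of $\sum_{j\ne0}(2\pi j)^{-2m}e^{2\pi\ii j\varphi}$. The convergence holds in $C^1$ on the circle and, by the differential equation, with all derivatives inside $(0,1)$. There, $g_0$ is a multiple of the Bernoulli polynomial $B_{2m-1}$. It crosses zero upwards at $1/2$ and downwards at $1$. Follow these two zeros continuously in $\R$, as $\varphi_1(T)$ and $\varphi_2(T)$. Both are strictly decreasing, and $\varphi_1<\varphi_2<\varphi_1+1$. We claim that
\begin{equation}\label{inv}
V(v_T;e^{T\varphi})+\lfloor\varphi-\varphi_1(T)\rfloor+\lfloor\varphi-\varphi_2(T)\rfloor=m-2\qquad(T>0,\ 0<\varphi<1).
\end{equation}

The count $V$ is periodic in $\varphi$. In one period it gains at most $2$, because only the last two entries jump at the knot. It loses at least $1$ at each of the two zeros. There are therefore no other losses, and the left-hand side of \eqref{inv} does not depend on $\varphi$. Evaluating it at regular points shows that it is locally constant in $T$, hence constant.

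To find the constant, let $T\to0$, so that $T^iv_T^{(i)}(e^{T\varphi})\to g_0^{(i)}(\varphi)$. The $m+1$ non-zero coefficients of $B_{2m-1}$ alternate in sign. For small fixed $\varphi>0$, the count thus tends to $m$, while both integer parts tend to $-1$. This proves \eqref{inv}.

Return to $z\in\mathcal S$. The function $z/t^{2m}$ has a minimum at $t=1$, so $\varphi_1(T)=-q$ for an integer $q\ge0$. Taking $\varphi$ close to $1$ in \eqref{inv} gives $V=m-2-2q$. By Lemma~\ref{phase}, $V\ge\ell-1\ge m-2$, so $q=0$. For $0<T'<T$, we then have $0<\varphi_1(T')<\varphi_2(T')<1$, and $g_{T'}(0)\ne0$. Hence $\rho$ is the largest root of \eqref{rho}.

Every limit point of $Y_{t_j}$ is therefore self-similar with ratio $\rho_m$. Together with the convergence of zeros, this proves Theorem~\ref{t3}. \qed

\section{The optimal constant for high orders}\label{a4}

This appendix proves Theorem~\ref{t4}. Comparison with $k_B$ gives $\|k_{r,0}^{(r)}\|\le C\pi^r$. By the Cauchy--Schwarz inequality, the characteristic function of $k_{r,0}$ has $L^1$ norm $O(r^{-1/2})$ outside $[-\pi,\pi]$. So the kernels $k_{r,0}$ are uniformly bounded. Any limit in distribution has second moment at most one and characteristic function supported in $[-\pi,\pi]$, and is therefore $k_B$. The characteristic functions converge in $L^1$, so the kernels converge uniformly.

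To prove \eqref{asym}, put $R=r/\pi$. Let $\mathcal F$ be the set of functions $u(z)=\int\hat u(s)e^{\ii sz}ds$, with $\hat u$ real, smooth and compactly supported, such that $u(0)=1$ and $u'(0)=0$. Define
\[
\Lambda(u)=\int|x+\ii|^4|u(x+\ii)|^2dx,\qquad
M(u)=\int\frac{|u(x-\ii)|^4}{|x-\ii|^8}\,dx,\qquad
I(u)=\int\frac{1-|u(x)|^2}{x^2}\,dx .
\]

\subsection{A lower bound}

Fix $u\in\mathcal F$ with $|u|\le1$ on $\R$. Let $k$ be $k_{r,0}$ rescaled to variance $1-2/r$, and put
\[
\zeta(x)=-(1-r^{-2})\,u(x/R)\,e^{\ii\pi x},\qquad
\Pi=\frac{1-|\zeta|^2}{|1-\zeta|^2}=1+2\re\sum_{l\ge1}\zeta^l\ge0 .
\]
On $[-1,1]$, we have $\zeta=-e^{\ii\pi x}+O(r^{-2})$ and $1-|\zeta|\ge r^{-2}$. Hence $\Pi\le Cr^{-2}(1-|x|+r^{-2})^{-2}$ there. As $k$ is bounded, $\int_\R(x^2-1)\Pi k\ge-Cr^{-2}\log r$. Therefore
\[
\frac{2+o(1)}r\le\sum_{l\ge1}\int k(x)\,(x^2-1)\,2\re\zeta^l(x)\,dx .
\]
The function $(x^2-1)\zeta^l$ has norm $O(R^{5/2})$, uniformly in $l$, and its frequencies are at least $l(\pi-C/R)$. By Parseval's identity, the terms with $l\ge2$ total $o(\pi^{-r}R^{5/2})\|k^{(r)}\|$.

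For $l=1$, use $(\pi+s/R)^{-r}\sim\pi^{-r}e^{-s}$, uniformly for bounded $s$. Multiplying the Fourier transform by $e^{-s}$ shifts the argument by $\ii$, and $\zeta$ and $\bar\zeta$ have disjoint spectra. So this term is at most $\pi^{-r}R^{5/2}\{2\Lambda(u)+o(1)\}^{1/2}\|k^{(r)}\|$. Since $\sigma^{2r+1}(k)\to e^{-2}$,
\begin{equation}\label{lb}
\liminf_{r\to\infty}r^7\pi^{-2r}Q_{r,0}\ge2e^{-2}\pi^5/\Lambda(u).
\end{equation}

\subsection{An upper bound}

Fix $u\in\mathcal F$. Put $G(z)=u(z/R)e^{\ii\pi z/2}$ and $g(z)=\{G(z)+G(-z)\}/2$. On $\R$ we have $g=\re G$, which equals $\cos(\pi x/2)+O(r^{-2})$ on bounded sets. So $g$ has zeros $\pm a$ with $a=1+O(r^{-2})$. The entire function
\[
k(z)=g(z)^2/(z^2-a^2)^2
\]
is even and non-negative on $\R$. By dominated convergence, $\int k\to\pi^2/4$.

Let $\kappa=|u(a/R)|^2=-G(\pm a)^2$. For large $r$, the function $(G^2+\kappa)/(z^2-a^2)$ is entire and $O(|z|^{-2})$ in the upper half-plane, so its integral over $\R$ is zero. As $2g^2=|G|^2+\re G^2$ on $\R$,
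\[
\int(x^2-a^2)k(x)\,dx=\frac12\int\frac{|u(x/R)|^2-\kappa}{x^2-a^2}\,dx=-\frac{I(u)+o(1)}{2R}.
\]
The normalized kernel thus has variance $1-\{2I(u)+o(1)\}/(\pi r)$.

Next, $\xi^r\le\pi^re^{R(\xi-\pi)}$ for $\xi\ge0$. Parseval's identity gives
\[
\|k^{(r)}\|^2\le2\pi^{2r}e^{-2\pi R}\int|k(x-\ii R)|^2dx=\tfrac18\pi^{2r}R^{-7}\{M(u)+o(1)\}.
\]
Here we used that, for $z=R(x-\ii)$, $|G(z)|=e^{\pi R/2}|u(x-\ii)|$ and $G(-z)=O(e^{-\pi R/2})$. Hence
\begin{equation}\label{ub}
\limsup_{r\to\infty}r^7\pi^{-2r}Q_{r,0}\le2\pi^3e^{-2I(u)/\pi}M(u).
\end{equation}

\subsection{Matching the bounds}

As in Szeg\H{o}'s extremal problem, the best choices are outer functions. Let $P(x)=\frac\pi4\sech^2(\pi x/2)$, a logistic density with entropy $2-\log\pi$. The digamma formula $\psi(s+\frac12)=\int P(x)\log(s+\ii x/2)\,dx$, at $s=\frac12$, gives $\int P(x)\log|x+\ii|\,dx=\log2-\gamma$. Thus
\[
\Lambda_0:=\exp\int P(x)\log\frac{|x+\ii|^4}{P(x)}\,dx=\frac{16\,e^{2-4\gamma}}\pi .
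\]
Let $\beta$ be analytic in $0<\im z<1$, with $\beta(0)=0$, whose real part is the Poisson integral of the boundary values
\[
\re\beta(x)=0,\qquad\re\beta(x+\ii)=\tfrac12\log\{\Lambda_0P(x)|x+\ii|^{-4}\}.
\]
It extends by reflection to $|\im z|\le1$, where $|\re\beta(z)|\le C(1+|z|)$ and $\beta(-\bar z)=\overline{\beta(z)}$. The Poisson kernel of the upper boundary at $\ii s$ is $\sin(\pi s)/\{2(\cosh\pi x+\cos\pi s)\}$, whose derivative at $s=0$ is $P(x)$. The definition of $\Lambda_0$ therefore gives $\beta'(0)=0$. Put
\[
u_1=e^\beta,\qquad u_2(z)=\frac{\pi z/2}{\sinh(\pi z/2)}\,e^{\beta(z)/2}.
\]
Then $|u_1|=1$ on $\R$ and $\Lambda(u_1)=\Lambda_0$. Since $\re\beta(x-\ii)=-\re\beta(x+\ii)$, the integrand of $M(u_2)$ is $\pi^2P/\Lambda_0$, so $M(u_2)=\pi^2/\Lambda_0$. Finally,
\[
I(u_2)=2\Big[\frac\pi2\coth\frac{\pi x}2-\frac1x\Big]_0^\infty=\pi .
\]
With these values, the right-hand sides of \eqref{lb} and \eqref{ub} both equal $2e^{-2}\pi^5/\Lambda_0=\pi^6e^{4\gamma-4}/8$.

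It remains to approximate $u_1$ and $u_2$ within $\mathcal F$. First multiply them by $e^{-\eta z^2}$. As $\eta\downarrow0$, the three integrals converge by dominated convergence. For fixed $\eta$, the products have Gaussian decay in the closed strip. Cut off their Fourier transforms smoothly, and restore the conditions at zero with a factor $ce^{\ii\tau z}$, where $c\to1$ and $\tau\to0$ are real. The approximants converge in the Schwartz topology on $\R$, and in polynomially weighted $L^2$ and $L^4$ on the lines $\im z=\pm1$. So the three integrals converge again.

The squared moduli of the approximants of $u_1$ are even, equal one at zero, and converge to $e^{-2\eta x^2}$ uniformly with two derivatives. They are therefore eventually at most one, as \eqref{lb} requires. This proves \eqref{asym}. \qed

\end{document}
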